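# Clustering Smooth Elliptic Diffusions from High-Frequency Data without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-predictability clustering groups together time series that drive one another. Existing guarantees assume a linear or otherwise parametric model. We remove this assumption for $d$ series that follow a uniformly elliptic diffusion with unknown, bounded, smooth coefficients. The clusters have size at most $m$, and the interactions inside them may be dense and nonlinear. We show that thresholding a few moments of the increments recovers the clusters exactly from $\mathrm{poly}(m,M,1/\epsilon)\log d$ observations of one trajectory. Here $M$ bounds the coefficients, a fixed number of their derivatives and the ellipticity constant, and each cluster must be connected by couplings of time-averaged strength at least $\epsilon$. The sampling interval and the noise covariance between clusters must be polynomially small. Stationarity and mixing are not needed. We also prove two separations. In the same model class, deciding whether one given series acts directly on another can take time $\exp((M/\epsilon)^c)$. For nonlinear autoregressions in discrete time, clustering can take exponentially many observations in $m$.

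## 1 Introduction

Hong, Gu and Whitehouse [1] proposed to cluster time series by *cross-predictability*: two series belong together when the past of one helps to predict the other. They take a vector autoregression (VAR) with a block diagonal transition matrix, estimate the matrix by a regularized Dantzig selector, and cluster the resulting graph. Their guarantee states that each estimated row is nonzero and supported inside the correct cluster, with a sample size logarithmic in the number $d$ of series.

The notion of cross-predictability does not involve linearity, and physical systems are seldom linear. Without a parametric model, however, the method meets the curse of dimensionality. Estimating a drift with $K$ derivatives in $m$ variables to accuracy $\epsilon$ takes time of order $\epsilon^{-2-m/K}$ [9]. Pairwise tests avoid this cost, but they may miss a dependence that involves many series at once.

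We ask whether the clusters can be found at polynomial cost even though the dynamics cannot. For smooth, uniformly elliptic diffusions observed at high frequency, they can. Our contributions are the following.

- **Recovery at polynomial cost (Theorem 4.3).** We give an algorithm whose sample size is polynomial in the cluster size, the regularity bound and the inverse coupling strength, and logarithmic in $d$. It needs a polynomially small sampling interval and nearly uncorrelated noise between clusters. The process may start anywhere and may be metastable or transient.
- **The graph is exponentially harder than its clusters (Theorem 4.6).** In the same class, a single edge cannot be tested from a trajectory of polynomial length. So Theorem 4.3 cannot be obtained by first recovering the interaction graph.
- **Continuous time matters (Theorem 4.7).** In the discrete-time nonlinear analogue of the model in [1], clustering needs exponentially many observations in $m$, even for smooth contractions.

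The main step is a rigidity inequality, Lemma A.1. It shows that any persistent dependence across a cut is visible, with only polynomial loss, in six consecutive increments of at most three series. The exponents in our polynomials are universal but large, and we have not optimized them.

## 2 Related Work

**Parametric models.** Sparse transition matrices can be estimated from $O(\log d)$ observations of a stable VAR [2, 3], and supports of sparse linear diffusions can be recovered similarly [4]. Community recovery is known for network VARs [5, 6] and for binary mean-field chains [7]. A logarithmic lower bound for learning sparse nonlinear drifts appears in [8].

**Nonparametric models.** Rates for estimating a general drift deteriorate with the dimension [9, 10]. Ryabko [11] clusters stationary ergodic processes into a known number of independent groups consistently, without rates. To our knowledge, no earlier guarantee for nonparametric dynamics is polynomial in the cluster size.

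**Ideas that we use.** Learning structure from short time windows, without mixing, goes back to work on Glauber dynamics by Bresler, Gamarnik and Shah [12]. Gaitonde, Moitra and Mossel [13, 14] design window statistics whose conditional mean is approximately nonnegative, and so learn bounded-degree spin systems. Theirs is the closest method to ours, and we borrow that device. For unit noise, the quantities we measure are built from the *reciprocal characteristics* of a diffusion, which determine its bridges [15, 16]. Our derivative estimates use Bernstein's classical method. Theorem 4.6 starts from the known fact that Brownian motion with a random drift $\pm1$ is a Markov process with drift $\tanh$ [17].

## 3 Methodology

### 3.1 Notation

We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives, and $\|g\|_k=\max_{|\gamma|\le k}\sup|\partial^\gamma g|$. A function is identified with the operator of multiplication by it, and $[B,B']=BB'-B'B$. For a path $X$, let $\langle h\rangle_T=T^{-1}\int_0^Th(X_t)\,dt$.

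### 3.2 The Diffusion Model

The $d\ge2$ series solve
$$dX_t=f(X_t)\,dt+a(X_t)^{1/2}\,dW_t,$$
where the entries of $f$ and of the symmetric matrix $a$ lie in $C_b^\infty$. The initial state is arbitrary and independent of the Brownian motion $W$. An unknown partition divides $\{1,\dots,d\}$ into clusters of size at most $m$. We assume the following, with $M\ge1$ and with $K$ the universal constant of Theorem 4.3.

- **(M1)** If $i\in\mathcal C$ and $j\in\mathcal C'$, where the two clusters may coincide, then $f_i$ depends only on $x_{\mathcal C}$ and $a_{ij}$ depends only on $x_{\mathcal C\cup\mathcal C'}$.
- **(M2)** $\|f_i\|_K\le M$ and $\|a_{ij}\|_K\le M$ for all $i,j$, and $a\succeq M^{-1}I$.
- **(M3)** $\|a_{ij}\|_K\le\rho$ when $i$ and $j$ lie in different clusters.

Condition (M1) is the nonlinear form of a block diagonal transition matrix. Condition (M3) plays the role of the bound on between-cluster covariances in [1].

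We observe the increments $\xi_k=X_{k\delta}-X_{(k-1)\delta}$ for $k=1,\dots,n+5$, and we put $T=n\delta$.

### 3.3 The Clustering Algorithm

Define the operators
$$L=\frac12\sum_{k,l}a_{kl}\partial_k\partial_l+\sum_kf_k\partial_k,\qquad D_i=f_i+\sum_ka_{ik}\partial_k.$$
A *probe* is one of the operators
$$a_{ij},\qquad[D_j,a_{ik}],\qquad[D_i,D_j],\qquad[D_i,[D_j,L]],\tag{3.1}$$
where $j\ne i$ and $j\neq k$, and $k=i$ is allowed. A probe has two or three distinct indices, and there are at most $4d^3$ probes.

These operators are unknown, but they have sample versions that act on polynomials $Y(\xi_1,\xi_2,\dots)$. With the shift $Y^+=Y(\xi_2,\xi_3,\dots)$, let
$$\mathsf LY=\frac{Y^+-Y}{\delta},\qquad \mathsf D_iY=\frac{\xi_{1,i}\,Y^+}{\delta},\qquad \mathsf a_{ij}Y=\frac{\xi_{1,i}\,\xi_{1,j}\,Y^+}{\delta}.$$
For a probe $Q$, substitute these into (3.1) to obtain $\mathsf Q$, and set $Y_Q=\mathsf Q\mathsf Q1$. This is an explicit polynomial in $\xi_1,\dots,\xi_6$.

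For example, $Q=[D_i,D_j]$ gives
$$Y_Q=\delta^{-4}(\xi_{1,i}\xi_{2,j}-\xi_{1,j}\xi_{2,i})(\xi_{3,i}\xi_{4,j}-\xi_{3,j}\xi_{4,i}).$$
This statistic asks whether a lead–lag relation in one window persists into the next. The direction of the relation is free to change along the trajectory.

**Algorithm 1.**

1. For every probe $Q$, compute the score
$$\hat s_Q=\frac1n\sum_{k=0}^{n-1}\mathrm{clip}\big(Y_Q(\xi_{k+1},\dots,\xi_{k+6})\big),$$
where clip is the projection onto $[-\delta^{-5},\delta^{-5}]$.
2. Whenever $\hat s_Q>\sqrt\delta$, link all the indices of $Q$.
3. Return the connected components.

The algorithm takes $O(nd^3)$ arithmetic operations and does not need the number of clusters. If $a$ is known to be constant or diagonal, the probes with three distinct indices vanish and may be omitted. The cost is then $O(nd^2)$.

The links need not be true interactions. For $a=I$ and a drift that equals $Ax$ locally, with $A$ symmetric, the first three probes vanish and the last equals $-(A^2)_{ij}$.

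## 4 Main Results

### 4.1 Preliminaries

**Definition 4.1 (Coupling Strength).** For distinct $i,j$ in a cluster $\mathcal C$, let
$$\kappa_{ij}=(\partial_jf_i)^2+a_{ij}^2+\sum_{k\in\mathcal C}(\partial_ja_{ik})^2,\qquad J_{ij}=\langle\kappa_{ij}\rangle_T.$$

For a linear drift $Ax$ with unit noise, $J_{ij}=A_{ij}^2$. We measure the strength along the observed path, because a coupling confined to an unvisited region cannot be detected.

**Definition 4.2 ($\epsilon$-Recovery).** A partition *$\epsilon$-recovers* the clusters if

- (a) each of its parts lies inside one cluster, and
- (b) any $i,j$ in the same cluster with $J_{ij}\ge\epsilon$ lie in the same part.

If the pairs with $J_{ij}\ge\epsilon$ connect each cluster, ignoring direction, then $\epsilon$-recovery is exact recovery.

### 4.2 Recovery Guarantee

**Theorem 4.3.** *There are universal constants $K$ and $C_0$ with the following property. Assume (M1)–(M3), let $\epsilon,\beta\in(0,1)$, and suppose that*
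$$\rho\le\delta\le\Big(\frac{\epsilon}{2mM}\Big)^{C_0},\qquad n\ge\delta^{-12}\log\frac{2d}{\beta}.$$
*Then, with probability at least $1-\beta$, the output of Algorithm 1 $\epsilon$-recovers the clusters.*

At the largest permitted $\delta$, the sample size is $(2mM/\epsilon)^{12C_0}\log(2d/\beta)$. Neither the exponent nor the required smoothness grows with $m$.

**Remark 4.4 (Unbounded coefficients).** Suppose the coefficients agree on an open set with coefficients that satisfy (M1)–(M3). By pathwise uniqueness, the theorem still holds once the probability of leaving that set during the observation period is added to $\beta$. Smooth truncation of each coordinate thus covers linear and polynomial drifts whose paths stay in a box.

**Remark 4.5 (Triples are needed).** Take $d=4$, $f=0$, $X_0=0$, and $a=I$ except that $a_{12}=a_{21}=\frac12\sin x_3$. Replacing $x_3$ by $x_4$ changes the clusters. It leaves the joint law of every pair of coordinate paths unchanged.

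### 4.3 Lower Bounds

The first lower bound shows that Theorem 4.3 has no analogue for individual edges.

**Theorem 4.6.** *There is a universal $C_1$ such that the following holds for all large $R$. Let $d=m=3$, $a=I$, $X_0=0$ and $T=e^{R/10}$. There are a drift $f^*$ and a family of drifts $f^\theta$, all satisfying (M2) with $M=R^{C_1}$, such that:*

1. *$\partial_2f_1^\theta$ and $\partial_1f_2^\theta$ vanish identically for every $\theta$;*
2. *under $f^*$, $\langle(\partial_2f_1^*)^2\rangle_T\ge R^{-14}$ with probability at least $0.9$;*
3. *every test of $f^*$ against the family $\{f^\theta\}$, based on the whole path on $[0,T]$, has worst-case error probability at least $0.4$.*

The second concerns the nonlinear autoregression
$$X_{t+1}=F(X_t)+Z_{t+1},$$
where $X_0,Z_1,Z_2,\dots$ are independent $N(0,I)$ vectors. Its clusters are the connected components of the graph of nonzero derivatives $\partial_jF_i$.

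**Theorem 4.7.** *Let $m$ be large, $d=2m-1$ and $n=\lfloor1.3^{m-1}\rfloor$. For every estimator based on $X_0,\dots,X_n$, there is a $\frac12$-Lipschitz map $F$, with $\|F_i\|_K\le1$ and clusters of size at most $m$, for which the following event has probability at least $1/3$: every cluster is connected by pairs with $\frac1n\sum_{t<n}(\partial_jF_i(X_t))^2\ge m^{-5}$, and the estimator returns a wrong partition.*

**Remark 4.8 (The factor $\log d$ is necessary).** Let $a=I$ and $X_0=0$, let $f_1=\sin x_j$ for an unknown $j\ge2$, and let the other drifts vanish. Then $m=2$, $M=1$, and $J_{1j}\to1/2$ as $T\to\infty$. Each path law has Kullback–Leibler divergence at most $T/2$ from Wiener measure. By Fano's inequality, every estimator errs with probability at least $1/2-o(1)$ for some $j$ when $T=\log d$.

## 5 Conclusion

The clusters of a smooth elliptic diffusion can be recovered from polynomially many high-frequency observations, although its interaction graph cannot. The best exponents in Theorem 4.3 remain open. So does the case of noise correlations of constant size between clusters, which linear methods can handle and our theorem does not cover.

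## A Proof of Theorem 4.3

We must verify conditions (a) and (b) of Definition 4.2. The proof has three steps.

(1) We state the rigidity inequality. It says that, under a nearly invariant measure, a cut with small probes carries only small couplings (§A.1).

(2) We show that $\hat s_Q$ estimates the time average of the function $Q^21$ (§A.2), and that time averages are close to integrals against a nearly invariant measure (§A.3).

(3) We deduce condition (a) in §A.4 and condition (b) in §A.5.

**Conventions.** By (M1), the coordinates in any union $U$ of clusters form a diffusion of their own. The operators $L$, $D_i$ and $a_{ij}$ with $i,j\in U$ preserve functions of $x_U$. All analytic estimates below are made on a union of at most three clusters, so in dimension at most $3m$.

The symbol $\Lambda$ denotes a number $(2mM)^C$ with $C$ universal, and $c\in(0,1]$ denotes a universal constant. Both may change from line to line.

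A function is *tame* if it is built from the entries of $f$, of $a$ and of inverses of principal submatrices of $a$ by a bounded number of nested differentiations, products and sums over indices. Sections A and B use a fixed finite list of such expressions, which does not depend on $m$ or $d$. We take $K$ larger than the total number of derivatives used. Then every norm $\|h\|_k$ of a tame function that we need is at most $\Lambda$.

Finally, $C_0$ is large enough that each of the finitely many error terms $\Lambda\delta$ below is less than $\sqrt\delta$.

### A.1 The Rigidity Inequality

**Lemma A.1.** *Let a cluster $\mathcal C$ be split into two nonempty sets $S$ and $S'$, and let $\eta\in(0,1]$. Suppose that a probability measure $\mu$ on $\mathbb R^{\mathcal C}$ satisfies*
$$|\mu(Lg)|\le\eta\|g\|_0\quad\text{for all }g\in C_b^\infty,\tag{A.1}$$
*and that $\mu(Q^21)\le\eta$ for every probe $Q$ whose indices lie in $\mathcal C$ and meet both $S$ and $S'$. Then*
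$$\mu(\kappa_{ij})\le\Lambda\eta^c\qquad\text{for all }i\in S,\ j\in S'.$$

We prove this lemma in Section B.

### A.2 Accuracy of the Scores

**Lemma A.2.** *With probability at least $1-\beta/2$, every probe satisfies $|\hat s_Q-\langle Q^21\rangle_T|\le\Lambda\delta$.*

*Proof.* Let $P_t$ be the transition semigroup of the union of the clusters that contain the indices of $Q$. Define
$$\hat Lg=\frac{P_\delta g-g}{\delta},\qquad\hat D_ig(x)=\frac{\mathbb E_x[\xi_{1,i}\,g(X_\delta)]}{\delta},\qquad\hat a_{ij}g(x)=\frac{\mathbb E_x[\xi_{1,i}\xi_{1,j}\,g(X_\delta)]}{\delta}.$$
Let $B_1,\dots,B_r$ be letters from $\{L,D_i,a_{ij}\}$, with $r\le6$. The Markov property gives
$$\mathbb E_x[\mathsf B_1\cdots\mathsf B_r1]=\hat B_1\cdots\hat B_r1(x).$$

Put $G^i_tg(x)=\mathbb E_x[(X_{t,i}-x_i)g(X_t)]$. Multiply the martingale $s\mapsto P_{t-s}g(X_s)$ by one or two coordinates of $X_s-x$ and apply Itô's formula. This yields
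$$G^i_t=\int_0^tP_sD_iP_{t-s}\,ds,\qquad\hat a_{ij}=\frac1\delta\int_0^\delta\big(P_sa_{ij}+G^i_sD_j+G^j_sD_i\big)P_{\delta-s}\,ds.$$
Also $\hat D_i=G^i_\delta/\delta$ and $\hat L=\delta^{-1}\int_0^\delta P_sL\,ds$.

Lemma D.1 gives $\|P_tg\|_k\le\Lambda\|g\|_k$. It follows that $\|P_tg-g\|_k\le\Lambda t\|g\|_{k+2}$ and $\|G_t^ig\|_k\le\Lambda t\|g\|_{k+1}$. Hence every letter $B$ satisfies
$$\|\hat Bg\|_k\le\Lambda\|g\|_{k+2},\qquad\|(\hat B-B)g\|_k\le\Lambda\delta\|g\|_{k+4}.$$
Apply these bounds to the telescoping sum
$$\hat B_1\cdots\hat B_r1-B_1\cdots B_r1=\sum_l\hat B_1\cdots\hat B_{l-1}(\hat B_l-B_l)B_{l+1}\cdots B_r1.$$
We obtain $\sup_x|\mathbb E_xY_Q-Q^21(x)|\le\Lambda\delta$.

By the Burkholder–Davis–Gundy inequality, each $\xi_{k,i}$ has $L^{36}$ norm at most $\Lambda\sqrt\delta$. In Hölder's inequality, the letters $\mathsf a$, $\mathsf D$ and $\mathsf L$ therefore contribute factors $\Lambda$, $\Lambda\delta^{-1/2}$ and $2\delta^{-1}$. For each probe this gives $\mathbb E_xY_Q^6\le\Lambda\delta^{-24}$. So clipping changes the mean by at most $\delta^{25}\,\mathbb E_xY_Q^6\le\Lambda\delta$.

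Now set
$$\zeta_k=\mathrm{clip}\big(Y_Q(\xi_{k+1},\dots,\xi_{k+6})\big)-\frac1\delta\int_{k\delta}^{(k+1)\delta}Q^21(X_t)\,dt.$$
The preceding bounds, together with $\|P_tQ^21-Q^21\|_0\le\Lambda t$, give $|\mathbb E[\zeta_k\mid\mathcal F_{k\delta}]|\le\Lambda\delta$. Moreover, $\zeta_k$ is $\mathcal F_{(k+6)\delta}$-measurable and $|\zeta_k|\le2\delta^{-5}$.

Within each residue class of $k$ modulo 6, the variables $\zeta_k-\mathbb E[\zeta_k\mid\mathcal F_{k\delta}]$ are martingale differences. Let $\ell=\log(100d^3/\beta)$, so that $\ell\le5\log(2d/\beta)$. By Lemma D.2, outside an event of probability $12e^{-\ell}$,
$$\Big|\frac1n\sum_k\zeta_k\Big|\le\Lambda\delta+24\,\delta^{-5}\sqrt{2\ell/n}\le\Lambda\delta.$$
A union bound over at most $4d^3$ probes finishes the proof. □

### A.3 Construction of a Nearly Invariant Measure

Let $N=\lfloor T\sqrt\delta\rfloor$ and $\tau=T/N\ge\delta^{-1/2}$. Using the transition kernel of the whole system, define the random probability measure
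$$\mu=\frac1T\sum_{k=0}^{N-1}\int_0^\tau P_t(X_{k\tau},\cdot)\,dt.$$
Since $\int_0^\tau P_tLg\,dt=P_\tau g-g$, every realization of $\mu$ satisfies (A.1) with $\eta=2\sqrt\delta$. So does its marginal on any cluster.

For a fixed bounded $h$, the difference $\langle h\rangle_T-\mu(h)$ is an average of $N$ martingale differences, each bounded by $2\|h\|_0$. Also $N\ge\frac12\delta^{-10}\log(2d/\beta)$. Apply Lemma D.2, with the same $\ell$, to the at most $5d^3$ functions $Q^21$ and $\kappa_{ij}$. With probability at least $1-\beta/2$, all of them satisfy
$$|\langle h\rangle_T-\mu(h)|\le\Lambda\delta.\tag{A.2}$$
From now on we work on this event and on the event of Lemma A.2.

### A.4 Different Clusters Are Never Linked

Suppose the indices of $Q$ do not all lie in one cluster. If the between-cluster entries of $a$ were zero, $L$ would be a sum of one generator per cluster. The operators attached to different clusters would involve disjoint sets of variables, so they would commute. Inspection of (3.1) then gives $Q=0$.

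The function $Q^21$ is a polynomial in the coefficients and their derivatives. Restoring the between-cluster entries therefore changes it by at most $\Lambda\rho$. Hence
$$\hat s_Q\le\Lambda\rho+\Lambda\delta<\sqrt\delta,$$
and no link is made. This proves (a).

### A.5 Strong Couplings Are Never Cut

Suppose $i$ and $j$ lie in the same cluster $\mathcal C$ but in different output components. Let $S\subset\mathcal C$ be the component of $i$, and let $S'=\mathcal C\setminus S$.

Every probe that meets both $S$ and $S'$ has $\hat s_Q\le\sqrt\delta$. By Lemma A.2 and (A.2), it also has $\mu(Q^21)\le2\sqrt\delta$. Lemma A.1 is deterministic, so it applies to this data-dependent cut and measure. Together with (A.2), it gives
$$J_{ij}\le\Lambda\delta^{c/2}.$$
The right side is less than $\epsilon$ when $C_0$ is large enough. This proves (b) and completes the proof of Theorem 4.3. □

## B Proof of Lemma A.1

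Throughout this section, $i,k\in S$ and $j,l\in S'$. Every statement also holds with $S$ and $S'$ exchanged.

### B.1 Negligible Functions and Operators

Call a tame function $h$ *negligible* if $\mu(|h|)\le\Lambda\eta^c$. By Cauchy–Schwarz, it suffices that $\mu(h^2)\le\Lambda\eta^c$. Sums of negligible functions over indices are negligible, and so are their products with tame functions.

Derivatives of a negligible function are negligible too. Indeed, ellipticity and (A.1) give
$$M^{-1}\mu(|\nabla h|^2)\le\mu\big(L(h^2)-2hLh\big)\le\eta\|h\|_0^2+2\|Lh\|_0\,\mu(|h|).$$

For differential operators of bounded order with tame coefficients, write $B\equiv B'$ if every coefficient of $B-B'$ is negligible. By the Leibniz rule, this relation is preserved under composition on either side, and under application to a tame function. We use these rules to a bounded depth and uniformly in the indices, so all exponents remain universal.

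The hypothesis on the probes enters through one rule. For a probe $Q$ that meets both sides of the cut,
$$Q\equiv h\ \text{ for a tame function }h\quad\Longrightarrow\quad Q\equiv0.\tag{B.1}$$
To see this, note that $Q^21\equiv h^2$, so $\mu(h^2)\le\eta+\Lambda\eta^c$.

### B.2 What the Probes Control

The first two probes in (3.1) are themselves functions. So (B.1) gives
$$a_{ij}\equiv0,\qquad0\equiv[D_j,a_{ik}]\equiv\sum_{l\in S'}a_{jl}\,\partial_la_{ik}.$$
Let $b=a_{SS}^{-1}\oplus a_{S'S'}^{-1}$. Multiplying the second relation by $b$, and then differentiating the inverse matrix, we get
$$\partial_ja_{ik}\equiv0,\qquad[D_j,b_{ik}]\equiv0.\tag{B.2}$$
Also $\partial_ja_{il}\equiv0$, since it is a derivative of a negligible function. So the noise terms of $\kappa_{ij}$ are negligible, and it remains to treat $\partial_jf_i$.

The operator $[D_i,D_j]$ has order at most one. For $p\in\mathcal C$, its coefficient of $\partial_p$ is $[D_i,a_{jp}]-[D_j,a_{ip}]$, which is negligible by the above. Thus (B.1) applies and $[D_i,D_j]\equiv0$. We have shown:

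(∗) Each of $D_i,a_{ik},b_{ik}$ commutes with each of $D_j,a_{jl},b_{jl}$, up to $\equiv$.

Next define
$$L_S=\frac12\sum_{i,k\in S}a_{ik}\partial_i\partial_k+\sum_{i\in S}f_i\partial_i,\qquad E_i=\partial_i+(bf)_i,\qquad H_S=\frac12\sum_{i,k\in S}a_{ik}E_iE_k.$$
Expanding $H_S$ shows that $H_S=L_S+V_S$, where $V_S=H_S1$ is a tame function. With $V=V_S+V_{S'}$, we have
$$L\equiv L_S+L_{S'}=H_S+H_{S'}-V.$$
Since $E_i\equiv\sum_{k\in S}b_{ik}D_k$, statement (∗) gives
$$[H_S,H_{S'}]\equiv0,\qquad[D_j,H_S]\equiv0,\qquad[D_i,[D_j,H_{S'}]]\equiv0.\tag{B.3}$$
Consequently, using (B.2) in the second step,
$$[D_i,[D_j,L]]\equiv-[D_i,[D_j,V]]\equiv-\sum_{k\in S,\,l\in S'}a_{ik}a_{jl}\,\partial_k\partial_lV.$$
The right side is a function, so it is negligible by (B.1). Multiplying by $b$ on both sides gives
$$\partial_i\partial_jV\equiv0.\tag{B.4}$$

### B.3 The Two Halves of the Generator Commute

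Let $\Gamma_S(g,h)=\sum_{i,k\in S}a_{ik}\,\partial_ig\,\partial_kh$, so that $[L_S,g]=(L_Sg)+\Gamma_S(g,\cdot)$. The first relation in (B.3) reads
$$[L_S,L_{S'}]+\big(L_SV_{S'}-L_{S'}V_S\big)+\Gamma_S(V_{S'},\cdot)-\Gamma_{S'}(V_S,\cdot)\equiv0.$$
The function in parentheses is the only term of order zero. Separating it from the rest gives
$$h:=L_SV_{S'}\equiv L_{S'}V_S,\tag{B.5}$$
$$[L_S,L_{S'}]\equiv\Gamma_{S'}(V_S,\cdot)-\Gamma_S(V_{S'},\cdot).\tag{B.6}$$
The coefficient of $\partial_i$ in $[L_S,L_{S'}]$ is $[L_S,L_{S'}]x_i=-L_{S'}f_i$. Therefore
$$L_{S'}f_i\equiv\sum_{k\in S}a_{ik}\,\partial_kV_{S'}.\tag{B.7}$$

Apply $L_{S'}$ to the function $L_SV=\frac12\sum a_{ik}\partial_i\partial_kV+\sum f_i\partial_iV$. By (B.2) and (B.4), a term is negligible whenever a derivative in $S'$ falls on $a_{ik}$ or on a derivative of $V$. By (B.7), what remains is
$$L_{S'}L_SV\equiv\sum_{i\in S}(L_{S'}f_i)\,\partial_iV\equiv\Gamma_S(V_{S'},V).\tag{B.8}$$

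Combining (B.5), (B.6) and (B.8) gives the central identity:
$$\begin{aligned}
Lh&\equiv L_{S'}L_SV_{S'}+L_SL_{S'}V_S\\
&=L_{S'}L_SV+[L_S,L_{S'}]V_S\\
&\equiv\Gamma_S(V_{S'},V)+\Gamma_{S'}(V_S,V_S)-\Gamma_S(V_{S'},V_S)\\
&=\Gamma_S(V_{S'},V_{S'})+\Gamma_{S'}(V_S,V_S).
\end{aligned}$$
By (A.1), $|\mu(Lh)|\le\Lambda\eta$. Both terms in the last line are nonnegative, so ellipticity gives $\partial_iV_{S'}\equiv0$ and $\partial_jV_S\equiv0$. Substituting these into (B.6) and (B.7), we conclude that
$$[L_{S'},L]\equiv0,\qquad L_{S'}f_i\equiv0.\tag{B.9}$$

### B.4 The Drift Decouples

Fix $i\in S$, and set
$$u_t=P_t(f_i^2),\qquad\varphi(t)=\mu(L_{S'}u_t).$$
We show that $\varphi$ varies slowly and is small on average.

By Lemma D.1, $\|u_t\|_3\le\Lambda$ for all $t\ge0$. The operator $[L_{S'},L]$ has order at most three, and its coefficients are negligible by (B.9). Together with (A.1), this gives
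$$|\varphi'(t)|=\big|\mu([L_{S'},L]u_t)+\mu(LL_{S'}u_t)\big|\le\Lambda\eta^{c_1}$$
for a universal $c_1\in(0,1]$.

On the other hand, $\varphi(t)^2\le\Lambda\,\mu(|\nabla u_t|^2+|\nabla^2u_t|^2)$. Integrate inequality (D.1), with $k=1$, against $\mu$ and over $t\in[0,t_0]$. Using (A.1) for the term $\mu(L\Phi_t)$, we get
$$\int_0^{t_0}\varphi(t)^2\,dt\le\Lambda(1+\eta t_0).$$
The two bounds imply
$$|\varphi(0)|\le\Lambda\Big(t_0\eta^{c_1}+\sqrt{t_0^{-1}+\eta}\Big).$$
The choice $t_0=\eta^{-c_1/2}$ gives $|\mu(L_{S'}(f_i^2))|\le\Lambda\eta^c$.

Finally,
$$M^{-1}\sum_{j\in S'}(\partial_jf_i)^2\le\Gamma_{S'}(f_i,f_i)=L_{S'}(f_i^2)-2f_iL_{S'}f_i.$$
The last term is negligible by (B.9). Integrating against $\mu$ proves Lemma A.1. □

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.6

The third series serves as a clock. Under $f^\theta$, it sends pulses with hidden signs $\theta_k$ to the first two series. Under $f^*$, these two series generate the signs themselves through mutual feedback. Below, $C$ denotes universal constants and $R$ is large.

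**Construction.** Let $z=R^{-3}x_3$ and $\lambda=1+R^{-6}/2$. Fix two smooth functions whose derivatives of each positive order are bounded independently of $R$:

- $\psi$, with $\psi(s)=s$ for $|s|\le R^3$ and $|\psi|\le2R^3$;
- $\chi$, with values in $[0,1]$, supported in $[-R/2-1,0]$ and equal to 1 on $[-R/2,-1]$.

For $k\ge1$, put
$$y=\psi(x_1)+\psi(x_2),\qquad\alpha_k=R^2e^{z-kR},\qquad\chi_k=\chi(z-kR),$$
$$g_k=\alpha_ky,\qquad p_k=\chi_k\alpha_k\,(1,1,R^{-3}y).$$
The pulses $p_k$ have disjoint supports and satisfy $|p_k|\le CR^2$. For $\theta\in\{\pm1\}^{\mathbb N}$, define
$$f^0=\big(-\lambda\psi(x_1),-\lambda\psi(x_2),R^3\big),\qquad f^\theta=f^0+\sum_k\theta_kp_k,\qquad f^*=f^0+\sum_k\tanh(g_k)\,p_k.$$
These drifts satisfy (M2) with $M=R^{C_1}$, and claim 1 is immediate. On the set $O=\{|x_1|,|x_2|<R^3\}$, direct differentiation gives
$$p_k=\chi_k\nabla g_k,\qquad\tfrac12\Delta g_k+f^0\cdot\nabla g_k=0.\tag{C.1}$$

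**The mixture.** Let $\bar{\mathbb P}$ be the path law under $f^\theta$ with independent uniform signs, and let $\mathbb P^*$ be the path law under $f^*$. Put
$$N_k(t)=\int_0^tp_k(X_s)\cdot\big(dX_s-f^0(X_s)\,ds\big).$$
By Girsanov's theorem and the disjointness of the supports, the likelihood of $\theta$ at time $t$ is proportional to $\prod_ke^{\theta_kN_k(t)}$. The posterior mean of $\theta_k$ is therefore $\tanh N_k(t)$. Lemma D.3 gives
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P^*)=\frac12\,\bar{\mathbb E}\int_0^T\sum_k|p_k(X_t)|^2\big(\tanh N_k(t)-\tanh g_k(X_t)\big)^2dt.\tag{C.2}$$

**A good event.** Fix $\theta$. For a given $k$, write $v_t=z_t-kR$, and let $\tau_k$ be the first time at which $v_t=-1$. Consider four events, each required for all times in $[0,T]$ and all $k\le T$.

- (G1) $R^{-3}|W_{t,3}-W_{s,3}|\le0.1$ whenever $|t-s|\le R$.
- (G2) $\big|\int_0^te^{-\lambda(t-s)}dW_{s,i}\big|\le R$ for $i=1,2$.
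- (G3) $\big|\int_0^t\mathbf 1\{v_s\le-R/2\}(1-\chi_k)\nabla g_k\cdot dW_s\big|\le e^{-R/3}/2$.
- (G4) $\theta_kN_k(t)\ge\theta_kN_k(\tau_k)-R$ for $t\ge\tau_k$.

Each fails with probability at most $e^{-R}$. For (G1) and (G2), use Gaussian maximal inequalities on intervals of length $2R$ and 1 respectively, and a union bound. For (G3), the quadratic variation is at most $CR^4e^{-R}T$, and the exponential martingale inequality applies. For (G4), $e^{-2\theta_kN_k}$ is a positive martingale, so each $k$ fails with probability at most $e^{-2R}$.

Work on the intersection of these events. The drift of $z$ is within $4/R$ of 1, so (G1) gives
$$|z_t-z_s-(t-s)|\le5(t-s)/R+0.1\qquad(0\le s\le t\le T).\tag{C.3}$$
In particular, only pulses with $k\le T$ are reached. Variation of constants and (G2) give $|X_{t,i}|\le R+R^2$ for $i=1,2$, so the path stays in $O$.

Suppose that $\chi_k(X_t)>0$. By (C.3), no later pulse has begun, and every earlier pulse ended at least $R/5$ time units ago. Hence
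$$\Big|y_t-2\theta_k\int_0^te^{-\lambda(t-s)}(\chi_k\alpha_k)(X_s)\,ds\Big|\le3R.\tag{C.4}$$

**Bounding the integrand of (C.2).** First let $t\le\tau_k$. Itô's formula, (C.1) and $g_k(X_0)=0$ give
$$g_k(X_t)-N_k(t)=\int_0^t(1-\chi_k)\nabla g_k\cdot\big(dW_s+(f^\theta-f^0)\,ds\big).$$
The integrand vanishes unless $v_s\le-R/2$, and there $|\nabla g_k|\le CR^2e^{-R/2}$. So the drift part is at most $CR^4e^{-R/2}T\le e^{-R/3}/2$. With (G3), we obtain $|g_k(X_t)-N_k(t)|\le e^{-R/3}$.

Next let $t\ge\tau_k$ and $\chi_k(X_t)>0$. By (C.3), $v_t\in[-1.1,0]$, and $v_s\in[-5,-1]$ for $s\in[t-3,t-2]$. Then (C.4) gives
$$\theta_ky_t\ge2R^2e^{-5-3\lambda}-3R\ge R,$$
and hence $\theta_kg_k(X_t)\ge2R$. This holds in particular at $t=\tau_k$. By the first case and (G4), $\theta_kN_k(t)\ge R-1$. Both hyperbolic tangents in (C.2) are then within $2e^{-2(R-1)}$ of $\theta_k$.

Off the good event, the integrand of (C.2) is at most $CR^4$. Therefore
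$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P^*)\le CR^4T\big(e^{-2R/3}+e^{-R}\big)\longrightarrow0.$$
By Pinsker's inequality the total variation distance tends to zero, which proves claim 3.

**Strength of the edge.** On the good event, consider the times at which $\alpha_k(X_t)\in[R^{-3},R^{-2}]$. At these times $\chi_k=1$, and (C.3) and (C.4) give $|y_t|\le3R+1$. Hence $|g_k|\le1$ and
$$\partial_2f_1^*=\alpha_k^2\operatorname{sech}^2(g_k)\ge R^{-6}/3.$$
By (C.3), at least $T/(3R)$ pulses are completed, and each contributes at least one unit of such time. Thus $\langle(\partial_2f_1^*)^2\rangle_T\ge R^{-14}$ with $\bar{\mathbb P}$-probability tending to one. The total variation bound transfers this to $\mathbb P^*$, which proves claim 2. □

### C.2 Proof of Theorem 4.7

Let $r=m-1$, and split the indices $2,\dots,d$ into two sets $G_1,G_2$ of size $r$. Let $\Xi$ be a standard Gaussian tensor in $(\mathbb R^2)^{\otimes r}$, and define
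$$g(w)=\Big\langle\Xi,\ \bigotimes_{l=1}^r(\cos w_l,\sin w_l)\Big\rangle.$$
Draw $\sigma$ uniformly from $\{1,2\}$. Set $F_1(x)=r^{-2}g(x_{G_\sigma})$ and $F_i=0$ for $i\ge2$. The clusters are $\{1\}\cup G_\sigma$ and singletons.

**Regularity.** Since $\partial_lg(w)=g(w+\frac\pi2e_l)$, all partial derivatives of $g$ have the same supremum norm. The torus has a grid of at most $(7r)^r$ points that is within $\ell_1$ distance $1/2$ of every point. Hence $\|g\|_0\le2\max_{\rm grid}|g|$, and
$$\mathbb P(\|g\|_0>2r)\le2(7r)^re^{-r^2/2}\to0.$$
When $\|g\|_0\le2r$ and $r\ge16$, the map $F$ is $\frac12$-Lipschitz and $\|F_1\|_K\le1$.

**Coupling strength.** The coordinates in $G_1\cup G_2$ are independent standard Gaussians at all times. Given these coordinates and $\sigma$, the vector $(g(X_{t,G_\sigma}))_{t<n}$ is Gaussian with covariance
$$\Sigma_{st}=\prod_{l\in G_\sigma}\cos(X_{s,l}-X_{t,l}).$$
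The same holds with $g$ replaced by any $\partial_lg$. We have $\Sigma_{tt}=1$, and for $s\ne t$,
$$\mathbb E\Sigma_{st}^2=\Big(\frac{1+e^{-4}}2\Big)^r\le0.51^r.$$
So $\frac1n\sum_{t<n}(\partial_lg(X_{t,G_\sigma}))^2$ has mean 1 and variance at most $2/n+2\cdot0.51^r$. By Chebyshev's inequality and a union bound, all $r$ couplings have strength at least $r^{-4}/2\ge m^{-5}$, with probability tending to one.

**Indistinguishability.** Under the same conditioning, $(X_{t,1})_{1\le t\le n}$ has law $N(0,I+r^{-4}\Sigma)$. Since $s-\log(1+s)\le s^2$ for $s\ge-1/2$, its divergence from $N(0,(1+r^{-4})I)$ is at most $\|\Sigma-I\|_F^2$. The expectation of this bound is at most
$$n^2\,0.51^r\le0.87^r\to0.$$
The reference law does not depend on $\sigma$. So every estimator is wrong with probability at least $1/2-o(1)$ under the prior. Intersecting this event with the two preceding ones and averaging over $(\Xi,\sigma)$ yields the required $F$. □

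## D Auxiliary Results

We use the following standard fact [18, Chapter 3]. For uniformly elliptic $C_b^\infty$ coefficients and $g\in C_b^\infty$, the function $u_t=P_tg$ is smooth, solves $\partial_tu=Lu$, and has bounded derivatives on bounded time intervals. The next lemma makes these bounds polynomial and uniform in time.

**Lemma D.1 (Bernstein-type estimate).** *Fix $k\le K$ and assume (M2) in dimension at most $3m$. There is $w\in[2,\Lambda]$ such that $\Phi_t=\sum_{l=0}^kw^{k-l}|\nabla^lu_t|^2$ satisfies*
$$(\partial_t-L)\Phi_t\le-\frac1{4M}\sum_{l=1}^{k+1}|\nabla^lu_t|^2.\tag{D.1}$$
*Consequently $\Phi_t\le\Lambda\|g\|_k^2$ and $\|P_tg\|_k\le\Lambda\|g\|_k$ for all $t\ge0$. The exponent in $\Lambda$ depends only on $k$.*

*Proof.* Put $e_l=|\nabla^lu_t|^2$. Ellipticity gives $(\partial_t-L)e_0\le-e_1/M$. For $1\le l\le k$, the commutator $[\nabla^l,L]u$ contains only derivatives of $u$ of orders $1$ to $l+1$. By Young's inequality,
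$$(\partial_t-L)e_l\le-\frac{e_{l+1}}M+\Lambda\sqrt{e_l}\sum_{p=1}^{l+1}\sqrt{e_p}\le-\frac{e_{l+1}}{2M}+\Lambda_0\sum_{p=1}^le_p$$
for some $\Lambda_0\in[1,\Lambda]$.

Take $w=8M\Lambda_0$ and sum with weights $w^{k-l}$. For $1\le p\le k+1$, the coefficient of $e_p$ is at most
$$-\frac{w^{k-p+1}}{2M}+2\Lambda_0w^{k-p}=-\frac{w^{k-p+1}}{4M}\le-\frac1{4M}.$$
This proves (D.1). By Itô's formula, $s\mapsto\Phi_{t-s}(X_s)$ is then a submartingale, so $\Phi_t\le\sup\Phi_0$. □

**Lemma D.2 (Azuma–Hoeffding).** *If $\Delta_1,\dots,\Delta_N$ are martingale differences with $|\Delta_k|\le B$, then $\mathbb P\big(|\sum_k\Delta_k|>B\sqrt{2N\ell}\big)\le2e^{-\ell}$.*

**Lemma D.3 (Innovations and Girsanov, [19, Chapter 7]).** *Let $dX_t=h_t\,dt+dW_t$ and $X_0=0$, where $h$ is bounded and progressively measurable. Put $\bar h_t=\mathbb E[h_t\mid X_s,\ s\le t]$. If $f^*$ is bounded and Lipschitz, then the Kullback–Leibler divergence of the law of $X$ on $[0,T]$ from the law of the unit-noise diffusion with drift $f^*$ started at $0$ equals*
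$$\frac12\,\mathbb E\int_0^T|\bar h_t-f^*(X_t)|^2\,dt.$$
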